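# The Cost of Counting: BAPO Bounds on Trading Attention for Chain-of-Thought Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that retrieves more of its context at each step should need fewer steps of chain-of-thought (CoT) reasoning. We ask *how many* fewer, for the majority of $n$ bits in the bounded attention prefix oracle (BAPO) model. At constant bandwidth, Tomlinson et al. (2026) proved an $\Omega(n)$ lower bound and gave a self-consistent construction with $O(n\log n)$ tokens, which they conjectured to be optimal.

We determine the optimal length for deterministic, single-layer BAPOs, with or without self-consistency. For constant prefix bandwidth, attention bandwidth $1\le b\le n/\log n$, and a CoT alphabet of size $\gamma\ge3$, it is
$$\Theta\!\left(\frac nb\Big(1+\frac{\log b}{\log\gamma}\Big)\right).$$
Thus the conjectured factor $\log n$ is absent at constant bandwidth, but a constant alphabet forces a factor $\log b$.

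Our main tool also shows that, for $2\le k\le n/\log n$, majority needs $\Omega((n/k)\log k)$ *adaptive* Boolean queries of $k$ bits each. Lecomte, Ramakrishnan and Tan (2022) proved this optimal bound for nonadaptive queries. Finally, a construction shows that our range of $b$ is the largest possible up to a factor $O((\log\log n)^2)$.

## 1 Introduction

Reasoning tokens are generated one after another, so their number governs how long a language model takes to answer. One way to shorten a reasoning chain is to let each step look at more of the input. If a step can retrieve $b$ tokens, we might hope for a chain that is $b$ times shorter.

For parity this hope is justified, since each step can fold a new block of bits into a one-bit running answer. Counting looks different. The subtotal of a block has about $\log b$ bits, and writing it down takes several steps when the alphabet is small. But a model deciding majority owes us only one bit. It can read overlapping sets of positions, compute arbitrary functions of them, and choose what to read next from what it has written. Can it avoid the cost of the subtotals?

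We study this question in the BAPO model of Schnabel et al. (2025), which makes the number of retrieved tokens an explicit parameter. Tomlinson et al. (2026) showed that constant-bandwidth BAPOs need $\Omega(n)$ CoT tokens for MAJORITY. For growing $b$, their argument gives $\Omega(n/b)$. They also gave a self-consistent construction that rewrites a counter after every bit, and conjectured that its $O(n\log n)$ length is optimal for a binary alphabet.

We find how far both bounds can be improved. For constant prefix bandwidth and $b\le n/\log n$, writing one subtotal per block is optimal up to a constant factor, at every alphabet size. The upper bound uses classical counting circuits, and already refutes the conjecture at $b=1$. The lower bound is our main contribution.

Its main obstacle is adaptivity. Lecomte, Ramakrishnan and Tan (2022) showed that majority is not a function of $o((n/k)\log k)$ Boolean queries of $k$ bits each, for $k\le n^{1-\varepsilon}$, when the queries are fixed in advance. In that setting, flipping an input bit affects only the queries that read it. In a reasoning chain, one changed token can redirect every later step. We prove the same bound for adaptive queries, and then extend it to score-based attention and to the prefix oracle.

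Finally, we show that the upper limit on $b$ is nearly necessary. Once $b=\omega(n(\log\log n)^2/\log n)$, a BAPO with binary reasoning tokens can decide majority in asymptotically fewer steps than it would take to write the subtotals.

## 2 Background

Logarithms are base 2. We write $|x|$ for the number of ones in $x$, called its *weight*, and $x_F$ for its restriction to a set $F$ of coordinates.

### 2.1 Single-step BAPO

We use the single-layer, score-based model, as do Tomlinson et al. (2026).

**Definition 2.1.** An *$(a,b)$-BAPO* over an alphabet $\Gamma$ is a triple $(f,g,h)$ of arbitrary functions. Given a string $y_1\dots y_m$ and a split index $N<m$, it operates as follows.

- The *prefix oracle* returns $f(y_1\dots y_N)\in\{0,1\}^a$.
- The *attention function* assigns each $i\le N$ a score $g(y_{N+1}\dots y_m,N,y_i,i)\in[0,1]$. The set $G$ consists of $b$ pairs $(y_i,i)$ with the highest positive scores, or of all positively scored pairs if there are fewer than $b$.
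- The *suffix oracle* emits the token $h(f(y_1\dots y_N),G,y_{N+1}\dots y_m,N)$.

The emitted token must be the same for every split and every resolution of ties. We call $a$ the *prefix bandwidth* and $b$ the *attention bandwidth*.

A BAPO is *self-consistent*, or a *cBAPO*, if $f$ is itself computed by an $(a,b)$-BAPO with prefix oracle $f$. This holds whenever $f$ is constant, and in particular when $a=0$.

### 2.2 BAPO-CoT

**Definition 2.2.** A *BAPO-CoT* for a problem on bit strings is a BAPO over some $\Gamma\supseteq\{0,1,\square\}$ that is run repeatedly, with each emitted token appended to the string. It stops on emitting $\square$, and the preceding token is its answer. Its *length* is the largest number of tokens it emits before $\square$ on any input.

### 2.3 Problem

**Definition 2.3.** MAJORITY maps $x\in\{0,1\}^n$ to 1 if $|x|>n/2$, and to 0 otherwise.

## 3 BAPO Token Complexity

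Tomlinson et al. (2026) treat the bandwidths and the alphabet size for MAJORITY as unspecified constants. We keep track of them.

**Definition 3.1.** The *token complexity* $c_{a,b,\gamma}(n)$ is the least length of an $(a,b)$-BAPO-CoT with $|\Gamma|=\gamma$ that solves MAJORITY on every $n$-bit input. The BAPO may depend on $n$.

### 3.1 Summary of Results

Table 1 lists the bounds. The lower bounds hold for all BAPOs, and our constructions have $a=0$. The results are therefore unchanged if Definition 3.1 is restricted to cBAPOs.

**Table 1.** Token complexity of MAJORITY for constant $a$.

| Setting | Lower bound | Upper bound (cBAPO) |
|---|---|---|
| Constant $b,\gamma$ (Tomlinson et al., 2026) | $\Omega(n)$ | $O(n\log n)$ |
| $1\le b\le n/\log n$, any $\gamma\ge3$ | $\Omega\big(\frac nb(1+\frac{\log b}{\log\gamma})\big)$ (Thm. 4.1) | $O\big(\frac nb(1+\frac{\log b}{\log\gamma})\big)$ (Thm. 5.1) |
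| $\frac{n(\log\log n)^2}{\log n}\le b\le n$, $\gamma=3$ | $\Omega(n/b)$ (Eq. (6)) | $O\big((\frac nb)^{3/2}\sqrt{\log n}\,\log\log n\big)$ (Thm. 5.2) |

## 4 Lower Bounds on Token Complexity

We state the main bound first, and then the two results from which it follows. All proofs are in Appendix A.

### 4.1 BAPO-CoT Token Complexity Lower Bound

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $a\ge0$, $\gamma\ge3$, $n\ge2^{a+3}$ and $1\le b\le n/\log n$,
$$c_{a,b,\gamma}(n)\ \ge\ c\,8^{-a}\,\frac nb\Big(1+\frac{\log b}{\log\gamma}\Big).$$

The masking argument of Tomlinson et al. (2026) fixes the $b$ positions that each step most wants to see. After $n/b$ steps it may have fixed the whole input. To go further, we must handle chains that read every position many times.

### 4.2 Lower Bounds via Local Decision Trees

**Definition 4.2.** A *$(k,q)$-local tree* on $\{0,1\}^N$ is a finite rooted tree in which each internal node $v$ has at most $q$ children, a *scope* $S_v\subseteq[N]$ of size at most $k$, and an arbitrary rule selecting a child from $x_{S_v}$. The *cell* $A_\pi$ of a leaf $\pi$ is the set of inputs that reach it. The *load* of $\pi$ is the sum of $|S_v|$ over the internal nodes on its path.

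Throughout, let
$$\theta=\lfloor N/2\rfloor,\qquad \mathcal S=\{x\in\{0,1\}^N:|x|=\theta\}.$$
Note that $|\mathcal S|\ge2^N/(N+1)$. The next theorem says that a tree with low load and few leaves confuses weight $\theta$ with larger weights at several scales at once.

**Theorem 4.3.** Let $k,r,K\ge1$ and $q\ge2$ be integers with $8rk\le N$, and put $\Lambda=q^{7r}$. Let $\mathcal L$ be a set of leaves of a $(k,q)$-local tree such that

1. their cells cover at least half of $\mathcal S$;
2. each has load at most $rN/8$;
3. $\log|\mathcal L|+\log(4N+4)\le N/\Lambda^{2K+4}$.

Then the cell of some leaf in $\mathcal L$ contains a string of weight $\theta$ and, for every $t=1,\dots,K$, a string with weight in $[\theta+\Lambda^{t-1},\,\theta+\Lambda^t)$.

The proof takes a large cell and two typical coordinates $i,j$, each read at most $r$ times on the path to that cell. It has three steps.

1. **Isolate four regions.** We color the queries at random with four colors and freeze the coordinates read by differently colored queries. Two of the remaining regions interact only through the queries that read $i$. The other two interact only through those that read $j$.
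2. **Move weight between regions.** Since the cell is large, $x_i$ is nearly unbiased given everything outside either of its regions. It can therefore pass weight from one region to the other, one unit at a time, while barely changing the distribution. The same holds for $x_j$.
3. **Splice and count.** Suppose the cell misses a range of weights. Splicing its strings then gives many strings of weight $\theta$ that agree with all queries except those reading $i$ or $j$. In a decision tree, ignoring $2r$ queries enlarges cells by at most a factor $q^{2r}$ on average. The splices exceed this allowance.

With only four colors, the first step loses only a factor $2^{O(r)}$. This is what lets $r$ be as large as a constant times $\log k$ for Boolean queries.

**Theorem 4.4.** Let $2\le k\le N$ and $W\ge2$. Suppose a $(k,2)$-local tree accepts at least half of $\mathcal S$ and accepts no string with weight strictly between $\theta$ and $\theta+W$. Then its depth is
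$$\Omega\!\left(\frac Nk\min\Big\{\log k,\ \log W,\ \frac Nk\Big\}\right).$$

**Corollary 4.5.** Let $2\le k\le N/\log N$.

1. The least depth of a $(k,2)$-local tree for MAJORITY on $N$ bits is $\Theta((N/k)\log k)$.
2. The same bound holds for the least number of gates in a circuit for MAJORITY, of any depth, whose gates are arbitrary Boolean functions of fan-in at most $k$.
3. For $p\ge2$, the least depth of a $(k,2)$-local tree testing $|x|\equiv\theta\pmod p$ is $\Theta((N/k)\log\min\{p,k\})$.

### 4.3 From Attention to Local Queries

A BAPO step is not a local query, because the $b$ highest-scoring tokens can depend on the whole prefix. We now describe such a step abstractly.

A *literal* is a statement "$x_i=0$" or "$x_i=1$". A *$(b,\gamma)$-attention query* has an ordered list of distinct literals. Its answer, one of $\gamma$ symbols, is a function of the first $b$ true literals in the list, or of all true literals if there are fewer.

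Attention gets far down its list only when most of the literals it passes are false. Such a stretch of input is compressible, so on typical inputs this happens for few coordinates.

**Lemma 4.6.** Consider a deterministic procedure that makes $M$ adaptive $(b,\gamma)$-attention queries to $x\in\{0,1\}^N$, and put
$$\mu=M\log(2\gamma)+\log(4N+4).$$
There is an $(8b,\gamma+1)$-local tree on each of whose cells all $M$ answers are constant. It has a set $\mathcal L$ of at most $2^{4\mu}$ leaves, each of load at most $8bM+8\mu$, whose cells cover at least half of $\mathcal S$.

To handle the prefix oracle, we follow Tomlinson et al. (2026) in running the chain for every possible oracle value and for several suffixes. Theorem 4.3 with $K=2^a$ then supplies $2^a+1$ prefixes that produce the same tokens in all these runs. Two of them share an oracle value, and one of the suffixes gives those two different answers.

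## 5 Upper Bounds on Token Complexity

### 5.1 Upper Bounds via Direct Construction

The counter of Tomlinson et al. (2026) is written at full length after every update. If subtotals are instead added in a balanced tree, most additions involve short numbers. This is the standard route to linear-size counting circuits; see Demenkov et al. (2010) for sharper circuit bounds.

**Theorem 5.1.** For all $\gamma\ge3$ and $1\le b\le n$, there is a $(0,b)$-cBAPO-CoT for MAJORITY with $|\Gamma|=\gamma$ and length
$$O\!\left(\frac nb\Big(1+\frac{\log b}{\log\gamma}\Big)\right).$$
In particular, $O(n)$ tokens suffice with $b=1$ and $\Gamma=\{0,1,\square\}$.

### 5.2 Upper Bounds at Very Large Bandwidth

Our lower bound needs most pairs of coordinates never to be read together. A chain of length $(n/b)\log n$ can read all pairs once $b$ is a sufficiently large multiple of $n/\log n$. Slightly beyond this point, reading pairs of blocks does help.

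The idea comes from Behrend's (1946) construction and its use in multiparty communication (Chandra, Furst and Lipton, 1983; Linial and Shraibman, 2021). A sum of digit vectors vanishes exactly when its squared norm does, and that norm is determined by pairwise inner products.

**Theorem 5.2.** For sufficiently large $n$ and $n(\log\log n)^2/\log n\le b\le n$, there is a $(0,b)$-cBAPO-CoT for MAJORITY over $\{0,1,\square\}$ with length
$$O\!\left((n/b)^{3/2}\sqrt{\log n}\,\log\log n\right).$$

This length is $o((n/b)\log b)$ whenever $b=\omega(n(\log\log n)^2/\log n)$. Hence Theorem 4.1 cannot be extended to those bandwidths.

## 6 Related Work

Several works bound CoT length for hard attention. Amiri et al. (2025) prove linear lower bounds for unique hard-attention transformers. Barceló, Kozachinskiy and Steifer (2025) characterize one-layer CoT length by decision tree rank, and our attention queries are a top-$b$, bounded-output version of their assignment queries. Baliga and Kim (2026) prove linear lower bounds for multiplication with top-$k$ attention, for fixed $k$, depth and number of heads. The constraint we exploit is that a step may read far more than it can write. On the constructive side, Li et al. (2024) simulate circuits by CoT, as Theorem 5.1 does for one circuit.

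Hrubeš and Rao (2015) studied circuits with arbitrary gates of fan-in $k$. The work closest to ours is the nonadaptive lower bound of Lecomte, Ramakrishnan and Tan (2022). Their guiding principle is that a rarely queried variable must be noticeably biased given the answers, and our second step builds on it. Their argument uses the fact that the other queries are unaffected when a variable is flipped. We replace that fact by the four-region decomposition and the splicing count.

Separating variables according to which parts of a computation read them is a familiar method for branching programs (Alon and Maass, 1986; Beame, Jayram and Saks, 2001).

Golovnev and Gurumukhani (2026) study local decision trees as a route to circuit lower bounds. The published adaptive bounds for majority that we know of have order $n/k$. They include $n-o(n)$ for $k=2$ (Chistopolskaya and Podolskii, 2022) and $\lceil n/k\rceil$ for majority queries (Posobin, 2017).

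Lecomte and Ramakrishnan (2026) construct depth-three circuits of size $2^{O(\sqrt n)}$ for majority. A $(k,2)$-local tree of depth $T$ gives a depth-three circuit of size $2^{O(T+k)}$, but Corollary 4.5 implies $T+k=\Omega(\sqrt{n\log n})$. So the logarithm that they remove for depth-three circuits remains for adaptive local queries.

## 7 Discussion

For constant prefix bandwidth and $b\le n/\log n$, no BAPO reasoning strategy for MAJORITY beats writing and adding subtotals by more than a constant factor.

**Implications for inference-time scaling.** In this range, a growing attention bandwidth $b$ shortens the chain by a factor $\Theta(b)$ if and only if $\gamma\ge b^{\Omega(1)}$. To get the full benefit of reading more per step, a model must also be able to write more per step.

**Implications for reasoning compression.** In the same range, a chain of length $T$ satisfies $T\log\gamma=\Omega((n/b)\log b)$. A larger vocabulary can lower the number of tokens, but the total number of bits cannot fall below this bound.

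**Open theoretical questions.** Does the factor $\log b$ survive two-sided error? Does it hold for multi-layer BAPOs, where retrieval is also adaptive within a step? What is the correct dependence on $a$? We have not tried to optimize the factor $8^{-a}$.

**Limitations.** The CoT bounds concern exact, deterministic computation in the single-layer model. They make no claim about dense softmax attention or trained models. The constants in the lower bound are small, and the logarithmic overhead disappears when the vocabulary is at least as large as $b$.

## A Proofs

### A.1 Proofs from Section 4

Fix a $(k,q)$-local tree and a leaf $\pi$. A string *satisfies* an internal node on the path to $\pi$ if that node's rule, applied to the string, selects the next node of the path. Thus $A_\pi$ consists of the strings that satisfy every path node.

Let $Q_\pi(i)$ be the set of path nodes whose scope contains $i$. The *relaxed cell* $A_\pi^{ij}$ consists of the strings that satisfy every path node outside $Q_\pi(i)\cup Q_\pi(j)$.

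The first lemma, a form of Kraft's inequality, says that relaxed cells are small on average.

**Lemma A.1.** For all $i,j\in[N]$,
$$\sum_\pi q^{-|Q_\pi(i)\cup Q_\pi(j)|}\,|A^{ij}_\pi\cap\mathcal S|\le|\mathcal S|.$$

*Proof.* Fix $x\in\mathcal S$ and walk down from the root. At a node whose scope contains $i$ or $j$, choose a uniformly random child. At every other node, follow its rule on $x$.

If $x\in A_\pi^{ij}$, the walk ends at $\pi$ with probability at least $q^{-|Q_\pi(i)\cup Q_\pi(j)|}$. These probabilities sum to at most 1. Now sum over $x$. ∎

The second lemma says that a large cell with a gap in its weights has large relaxed cells.

**Lemma A.2 (Splicing).** Suppose $|A_\pi\cap\mathcal S|\ge2^{N-D}$. There are numbers $\beta_1,\dots,\beta_N\ge0$ with $\sum_i\beta_i\le\sqrt{2DN}$ for which the following holds.

Let $\ell\ge0$ and $L\ge1$ be integers such that no string in $A_\pi$ has weight in $(\theta+\ell,\theta+2L]$. Let $i\ne j$ be such that $Q_\pi(i)$ and $Q_\pi(j)$ are disjoint and each has size at most $r$. Then
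$$|A_\pi^{ij}\cap\mathcal S|\ \ge\ \frac{2L}{\ell+1}\Big(1-2L\,6^{r+1}(\beta_i+\beta_j)\Big)\,|A_\pi\cap\mathcal S|.$$

*Proof.* We drop the subscript $\pi$. Put $A_0=A\cap\mathcal S$, let $X$ be uniform on $A_0$, and write $\bar F=[N]\setminus F$.

**Step 1: defining the $\beta_i$.** For $l\in F\subseteq[N]$, let
$$\operatorname{bias}(l,F)=\sum_y\big|\Pr[X_{\bar F}=y,\,X_l=0]-\Pr[X_{\bar F}=y,\,X_l=1]\big|.$$
By the triangle inequality, replacing $X_{\bar F}$ by a function of $X_{\bar F}$ cannot increase this sum.

Pinsker's and Jensen's inequalities give $\operatorname{bias}(l,F)^2\le2\big(1-H(X_l\mid X_{\bar F})\big)$. Also,
$$\sum_{l\in F}H(X_l\mid X_{\bar F})\ge H(X)-H(X_{\bar F})\ge|F|-D.$$
So the squared biases sum to at most $2D$. By Cauchy–Schwarz,
$$\sum_{l\in F}\operatorname{bias}(l,F)\le\sqrt{2DN}\qquad\text{for every }F.\tag{1}$$

Let $\mathcal U$ be the disjoint union of the set of path nodes and $[N]$. For each coordinate $l$, put $P(l)=Q(l)\cup\{l\}\subseteq\mathcal U$. For $Z\subseteq\mathcal U$, put
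$$F(Z)=\{l\in[N]:P(l)\subseteq Z\}.$$
Let $Z$ contain each element of $\mathcal U$ independently with probability $1/4$, and define
$$\beta_l=\mathbb E_Z\big[\mathbf 1\{l\in F(Z)\}\operatorname{bias}(l,F(Z))\big].$$
Then (1) gives $\sum_l\beta_l\le\sqrt{2DN}$.

**Step 2: four regions.** Fix $i,j$ as in the statement, so that $P(i)\cap P(j)=\emptyset$. Color each element of $\mathcal U\setminus(P(i)\cup P(j))$ independently and uniformly from $\{1,2,3,4\}$.

For $c=1,2$, let $Z_c$ be color class $c$ together with $P(i)$. For $c=3,4$, let $Z_c$ be color class $c$ together with $P(j)$. Put $F_c=F(Z_c)$ and
$$\varepsilon_1=\operatorname{bias}(i,F_1),\quad\varepsilon_2=\operatorname{bias}(i,F_2),\quad\varepsilon_3=\operatorname{bias}(j,F_3),\quad\varepsilon_4=\operatorname{bias}(j,F_4).$$
Let $\eta=\varepsilon_1+\varepsilon_2+\varepsilon_3+\varepsilon_4$.

The set $Z_1$ is distributed as $Z$ conditioned on containing $P(i)$ and avoiding $P(j)$. This event has probability at least $(3/16)^{r+1}\ge6^{-(r+1)}$. Hence $\mathbb E\varepsilon_1\le6^{r+1}\beta_i$. Treating the other three colors in the same way gives
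$$\mathbb E\eta\le2\cdot6^{r+1}(\beta_i+\beta_j).\tag{2}$$

Now fix any coloring, and let $B=F_1\cup F_2$ and $B'=F_3\cup F_4$. Since $l\in P(l)$ for every $l$, we have
$$F_1\cap F_2=\{i\},\qquad F_3\cap F_4=\{j\},\qquad B\cap B'=\emptyset.$$
If the scope of a path node $v$ meets $F_c$, then $v\in Z_c$. This has two consequences.

- **(a)** No path node has a scope meeting both $B$ and $B'$.
- **(b)** The scope of a path node outside $Q(i)\cup Q(j)$ meets at most one of $F_1,\dots,F_4$.

**Step 3: moving weight.** Define the *type* of $x\in A_0$ to be $(y,s,u,u')$, where
$$y=x_{\overline{B\cup B'}},\qquad s=|x_B|,\qquad u=|x_{F_1\setminus\{i\}}|,\qquad u'=|x_{F_3\setminus\{j\}}|.$$
Let $p$ be the distribution of the type of $X$, extended by zero to all integers $s,u,u'$. Write $p=p_0+p_1$, where $p_e(\tau)$ is the probability that $X$ has type $\tau$ and $X_i=e$. Let $\sigma$ be the operator that translates a distribution by $+1$ in the entry $u$.

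Every $x\in A_0$ has weight $\theta$, so $y$, $s$ and $u'$ are all determined by $x_{\bar B}$. The entry $u$ is determined by $x_{\bar F_2}$. Thus the type is a function of $x_{\bar F_2}$, and
$$\|p_0-p_1\|_1\le\varepsilon_2.$$
Also $u+x_i=\theta-|x_{\bar F_1}|$. Thus $(y,s,u+x_i,u')$ is a function of $x_{\bar F_1}$, and
$$\|p_0-\sigma p_1\|_1\le\varepsilon_1.$$
By the triangle inequality, both $\|p_0-\sigma p_0\|_1$ and $\|p_1-\sigma p_1\|_1$ are at most $\varepsilon_1+\varepsilon_2$. So a unit translation in $u$ changes $p$ by at most $\varepsilon_1+\varepsilon_2$ in total variation distance.

The same argument with $j,F_3,F_4$ shows that a unit translation in $u'$ changes $p$ by at most $\varepsilon_3+\varepsilon_4$.

For $\tau=(y,s,u,u')$ and an integer $d$, write $\tau+d=(y,s,u+d,u'-d)$. Iterating the two translation bounds gives
$$\sum_\tau\min\{p(\tau),p(\tau+d)\}\ge1-|d|\eta.\tag{3}$$

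**Step 4: splicing.** Let $I=(F_1\setminus\{i\})\cup(F_3\setminus\{j\})$. Let $U(\tau)$ be the set of restrictions to $I$ of the strings of type $\tau$, and let $V(\tau)$ be the set of their restrictions to $\bar I$. Then
$$|U(\tau)|\,|V(\tau)|\ge p(\tau)\,|A_0|.\tag{4}$$

A *splice* is a choice of an integer $d$ with $1\le|d|\le L$, a type $\tau$, an element of $U(\tau+d)$, and an element of $V(\tau)$. The last two choices together form a string $z\in\{0,1\}^N$.

We claim that $z\in A^{ij}\cap\mathcal S$. Choose $x'$ of type $\tau+d$ agreeing with $z$ on $I$, and $x$ of type $\tau$ agreeing with $z$ on $\bar I$. Both $x$ and $x'$ have weight $u+u'$ on $I$, so $|z|=|x|=\theta$.

Now take a path node outside $Q(i)\cup Q(j)$. If its scope avoids $I$, then $z$ agrees with $x$ on that scope. Otherwise, by (b), the scope lies in $I\cup\overline{B\cup B'}$, where $z$ agrees with $x'$. In both cases $z$ satisfies the node, which proves the claim.

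Next we show that each $z$ comes from at most $\ell+1$ splices. The pair $(z,d)$ determines the splice, because
$$y=z_{\overline{B\cup B'}},\quad s=|z_B|-d,\quad u=|z_{F_1\setminus\{i\}}|-d,\quad u'=|z_{F_3\setminus\{j\}}|+d.$$
Suppose $z$ arises with two values $d<d'$. Then there are $x,\tilde x\in A_0$ that agree outside $B\cup B'$ and satisfy $|x_B|-|\tilde x_B|=d'-d$.

By (a), the string equal to $x$ on $B$ and to $\tilde x$ elsewhere lies in $A$. Its weight is $\theta+d'-d$. Since $d'-d\le2L$, the gap hypothesis forces $d'-d\le\ell$. So at most $\ell+1$ values of $d$ occur for $z$.

Finally we count splices, pairing $d$ with $-d$. By the AM–GM inequality, (4) and (3),
$$\begin{aligned}
(\ell+1)\,|A^{ij}\cap\mathcal S|
&\ge\sum_{d=1}^L\sum_\tau\Big(|U(\tau+d)|\,|V(\tau)|+|U(\tau)|\,|V(\tau+d)|\Big)\\
&\ge2|A_0|\sum_{d=1}^L\sum_\tau\sqrt{p(\tau)\,p(\tau+d)}\\
&\ge2L(1-L\eta)\,|A_0|.
\end{aligned}$$
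This holds for every coloring, and the left side does not depend on the coloring. Taking expectations and applying (2) proves the lemma. ∎

**Proof of Theorem 4.3.** Suppose the conclusion fails. Put $D=\log|\mathcal L|+\log(4N+4)$. By hypothesis 3, $\sqrt{D/N}\le\Lambda^{-K-2}$.

Call $\pi\in\mathcal L$ *large* if $|A_\pi\cap\mathcal S|\ge|\mathcal S|/(4|\mathcal L|)$. By hypothesis 1, the cells of large leaves cover at least a quarter of $\mathcal S$. Each large leaf satisfies $|A_\pi\cap\mathcal S|\ge2^{N-D}$.

Fix a large leaf $\pi$. Its cell contains a string of weight $\theta$. So for some $t\in[K]$, it contains no string with weight in $[\theta+\Lambda^{t-1},\theta+\Lambda^t)$. Set
$$\ell=\Lambda^{t-1}-1,\qquad L=11q^{2r}\Lambda^{t-1}.$$
Since $\Lambda\ge32q^{2r}$, we have $2L<\Lambda^t\le\Lambda^K$. Hence the gap hypothesis of Lemma A.2 holds.

Call a coordinate $i$ *good* if $|Q_\pi(i)|\le r$ and $\beta_i\le8\sqrt{2D/N}$. The sum $\sum_i|Q_\pi(i)|$ is the load of $\pi$. By Markov's inequality, each condition excludes at most $N/8$ coordinates, so at least $3N/4$ are good.

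For a good $i$, at most $rk+1\le N/4$ coordinates $j$ equal $i$ or share a path node with it. So there are at least $3N^2/8$ ordered pairs of distinct good coordinates with $Q_\pi(i)\cap Q_\pi(j)=\emptyset$.

For each such pair, using $\Lambda\ge128^r$,
$$2L\,6^{r+1}(\beta_i+\beta_j)\le\Lambda^K\cdot6^{r+1}\cdot16\sqrt2\,\Lambda^{-K-2}\le\frac12.$$
Lemma A.2 therefore gives
$$|A_\pi^{ij}\cap\mathcal S|\ge11q^{2r}\,|A_\pi\cap\mathcal S|.$$

Sum Lemma A.1 over all $N^2$ ordered pairs, and keep only the terms just considered. This yields
$$N^2|\mathcal S|\ge\sum_{\pi\text{ large}}\frac{3N^2}{8}\cdot11\,|A_\pi\cap\mathcal S|\ge\frac{33}{32}N^2|\mathcal S|,$$
a contradiction. ∎

**Proof of Theorem 4.4.** Let $T$ be the depth, and put
$$r=\Big\lfloor\tfrac1{100}\min\{\log k,\ \log W,\ N/k\}\Big\rfloor.$$
Take an accepted $x\in\mathcal S$. Flipping any zero of $x$ causes rejection, so each zero lies in a scope on the path of $x$. Thus $T\ge N/(2k)$, which suffices if $r=0$.

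Let $r\ge1$, so that $N\ge k\ge2^{100}$. Suppose $T\le rN/(8k)$. We apply Theorem 4.3 to the accepting leaves, with $q=2$ and $K=1$.

The condition $8rk\le N$ and hypotheses 1 and 2 are immediate. Since $\Lambda^6=2^{42r}\le\sqrt k$, hypothesis 3 follows from
$$T+\log(4N+4)\le\frac{N}{2\sqrt k}+\frac{\sqrt N}{2}\le\frac N{\sqrt k}.$$
So the tree accepts a string with weight in $[\theta+1,\theta+\Lambda)$. This is impossible because $\Lambda\le W$. Hence $T>rN/(8k)$. ∎

**Proof of Corollary 4.5.** In this range, $N/k\ge\log k$. For MAJORITY, apply Theorem 4.4 with $W=N$, treating the answer 0 as acceptance. A circuit with $T$ gates gives a $(k,2)$-local tree of depth $T$, by querying the gates in topological order. The program in the proof of Theorem 5.1, with $b=k$ and $\gamma=3$, is a circuit with $O((N/k)\log k)$ gates. This proves parts 1 and 2.

For part 3, the lower bound is Theorem 4.4 with $W=p$. For the upper bound, split the input into blocks of size at most $k$ and query the binary digits of each block's weight modulo $p$. ∎

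**Proof of Lemma 4.6.** The tree simulates the queries in order. It maintains a set $E$ of *exposed* coordinates, whose values are known from the path so far. Initially $E=\emptyset$.

To simulate a query, let $J$ be the first $8b$ distinct unexposed coordinates in its list, or all of them if there are fewer. Call the longest initial segment of the list that mentions only coordinates in $E\cup J$ the *head*. Create a *main node* with scope $J$, which acts as follows.

- If the head is the whole list, or contains at least $b$ true literals, the node outputs the answer to the query.
- Otherwise it outputs "overflow".

Given the exposed values, this outcome depends only on $x_J$. After an overflow, the tree reads the coordinates of $J$ one at a time, adds them to $E$, and tries the same query again. The result is a finite $(8b,\gamma+1)$-local tree whose leaves determine all $M$ answers.

At an overflow we have $|J|=8b$. The first literal on each coordinate of $J$ lies in the head, and fewer than $b$ of these $8b$ literals are true. So $x_J$ has at most $\sum_{t<b}\binom{8b}{t}\le(8e)^b\le2^{5b}$ possible values.

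A leaf with $w$ overflows is specified by the positions of the overflows among its $M+w$ main nodes, the $M$ answers, and the exposed values. The number of such leaves with nonempty cells is therefore at most
$$2^{M+w}\,\gamma^M\,2^{5bw}\le(2\gamma)^M2^{6bw}.$$
Each of their cells has at most $2^{N-8bw}$ strings.

Let $\mathcal L$ consist of the leaves with nonempty cells and $2bw\le\mu$. The number of strings not covered by their cells is at most
$$(2\gamma)^M2^N\sum_{w>\mu/(2b)}2^{-2bw}\le(2\gamma)^M2^{N+1-\mu}=\frac{2^N}{2(N+1)}\le\frac{|\mathcal S|}2.$$
Moreover, $|\mathcal L|\le(2\gamma)^M2^{3\mu+1}\le2^{4\mu}$. Each leaf of $\mathcal L$ has load at most $8b(M+w)+8bw\le8bM+8\mu$. ∎

**Proof of Theorem 4.1.** Let $(f,g,h)$ solve MAJORITY with length $T$. Put
$$K=2^a,\qquad\nu=\lfloor n/4\rfloor,\qquad N=n-2\nu\ge n/2,$$
so that $\theta=\lfloor n/2\rfloor-\nu$. For $1\le e\le\nu$, fix a suffix $z_e\in\{0,1\}^{2\nu}$ of weight $\nu+1-e$. For every $x\in\{0,1\}^N$,
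$$\mathrm{MAJORITY}(xz_e)=1\iff|x|\ge\theta+e.$$

**Runs.** For $\alpha\in\{0,1\}^a$, the *run* $(\alpha,e)$ on $x$ generates $T$ tokens from $xz_e$. It keeps the split at $N$, breaks ties by index, and uses $\alpha$ in place of $f(x)$. If it halts early, we pad it with $\square$. When $\alpha=f(x)$, these $T$ tokens determine the correct answer.

Each step of a run is a $(b,\gamma)$-attention query to $x$. Indeed, the earlier tokens fix the suffix, and hence the score of every literal. The list consists of the positively scored literals in decreasing order of score, with ties ordered by index.

Given $1\le e_1<\dots<e_K\le\nu$, perform all $K^2$ runs $(\alpha,e_t)$ in sequence. This is a procedure with $M=4^aT$ adaptive attention queries. It cannot return the same $M$ answers on strings $x^0,\dots,x^K$ satisfying
$$|x^0|<\theta+e_1\le|x^1|<\theta+e_2\le\dots<\theta+e_K\le|x^K|.\tag{5}$$
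To see this, note that $f(x^s)=f(x^t)=\alpha$ for some $s<t$ and some $\alpha$. The run $(\alpha,e_t)$ must then answer 0 on $x^s$ and 1 on $x^t$.

**The term $n/b$.** This part is the masking argument of Tomlinson et al. (2026), and it applies to every $b\ge1$. Take $e_t=t$, which is allowed because $n\ge8K$.

Build a partial assignment by processing the queries in order. Scan each list, skip the literals already made false, and make the others true until $b$ true literals have been met or the list ends. This fixes at most $Mb$ coordinates in total, and all completions give the same answers.

If $Mb\le N/4$, the completions take every integer weight in $[N/4,3N/4]$. Since $K\le N/4$, these include $\theta,\dots,\theta+K$, giving strings as in (5). Hence $Mb>N/4$, and
$$T\ge\frac{n}{8\cdot4^a\,b}.\tag{6}$$

**The logarithmic term.** Put
$$q=\gamma+1,\qquad r=\Big\lfloor\frac{\log b}{200K\log q}\Big\rfloor.$$
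Note that $2\le\log q\le2\log\gamma$. If $r=0$, then $\log b/\log\gamma<400K$, and (6) already proves the theorem.

So assume $r\ge1$. Then $b\ge2^{400}$, and $\Lambda=q^{7r}$ satisfies
$$\Lambda^{2K+4}\le q^{42Kr}\le b^{1/4}.$$
Take $e_t=\Lambda^{t-1}$. These values are at most $b^{1/4}\le\nu$.

Suppose that $M\le rN/(128b)$, and apply Lemma 4.6. We have $M\log(2\gamma)\le(N/b)\log b$. Since $b\le n/\log n$, we also have $\log(4N+4)\le2\log n\le4N/b$. Therefore
$$\mu\le\frac Nb(\log b+4)\le\frac{N}{128\sqrt b}.$$

We now check the conditions of Theorem 4.3 with $k=8b$.

- Since $r\le(\log n)/400$, we have $8rk=64rb\le n/2\le N$.
- Hypothesis 1 is part of Lemma 4.6.
- Each load is at most $8bM+8\mu\le rN/16+N/16\le rN/8$, which is hypothesis 2.
- We have $\log|\mathcal L|+\log(4N+4)\le5\mu\le N/\Lambda^{2K+4}$, which is hypothesis 3.

The theorem gives strings $x^0,\dots,x^K$ satisfying (5) in a single cell. All $M$ answers are constant on that cell, a contradiction.

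Hence $M>rN/(128b)$. As $r\ge1$, we have $r\ge\log b/(800K\log\gamma)$, so
$$T=\frac M{4^a}\ge\frac{1}{256\cdot800\cdot8^a}\cdot\frac nb\cdot\frac{\log b}{\log\gamma}.$$
Averaging this inequality with (6) completes the proof. ∎

### A.2 Proofs from Section 5

Both constructions use the following observation. Consider a program whose $t$-th token is a function of the last token and of the tokens at no more than $b$ earlier positions, where the positions depend only on $t$. Such a program is a $(0,b)$-cBAPO-CoT.

Indeed, $g$ and $h$ recover $t$ from the split index and the suffix length. The attention function gives score 1 to the required positions in the prefix and score 0 to all others. For every split, $h$ then finds each required token in $G$ or in the suffix. After the last instruction, it emits $\square$.

**Proof of Theorem 5.1.** Use the $\rho=\gamma-1$ symbols other than $\square$ as base-$\rho$ digits, and put
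$$\lambda=\lceil\log_\rho(b+1)\rceil=O(1+\log b/\log\gamma).$$
Let $m<2n/b$ be the least power of two that is at least $n/b$. Split the input into $m$ blocks of size at most $b$, some possibly empty. Write the $\lambda$ digits of each block's weight, using one step per digit.

Any operation on two earlier digits takes at most two steps, even when $b=1$: copy the first operand, and then attend to the second. One column of schoolbook addition takes five such operations. Two compute the sum digit and carry of the operands, two add the incoming carry, and one merges the resulting carries.

Add the $m$ subtotals in a balanced binary tree. Level $t$ has $m/2^t$ additions, on numbers with at most $\lambda+t$ digits. The total cost is
$$O\Big(\sum_{t\ge1}\frac m{2^t}(\lambda+t)\Big)=O(m\lambda).$$

Finally, compare the total with $\lfloor n/2\rfloor$. Scan from the least significant digit, keeping one bit that records whether the part scanned so far is larger. This takes $O(\lambda+\log m)$ steps, and the last bit is the answer. The whole program has $O(m\lambda)$ steps. ∎

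**Proof of Theorem 5.2.** Split the input into $m=\Theta(n/b)$ blocks of size at most $b/3$. By assumption, $m=O(\log n/(\log\log n)^2)$.

Each step will read at most two blocks, on a fixed schedule, together with all earlier CoT tokens. The chain has polylogarithmic length, so this fits within bandwidth $b$ for large $n$. Call a quantity *known* if the tokens already written determine it.

Put
$$\lambda=\big\lceil\sqrt{m\log n}\,\big\rceil,\qquad\rho=2^{\lceil\log(n+1)/\lambda\rceil}.$$
Let $v_1,\dots,v_m\in\{0,\dots,\rho-1\}^\lambda$ be the base-$\rho$ digit vectors of the block weights, indexed by $t=0,\dots,\lambda-1$. Let $v_0$ be the digit vector of $\lfloor n/2\rfloor+1$, and put $\delta=v_1+\dots+v_m-v_0$. We must decide whether
$$\Delta=\sum_{t<\lambda}\rho^t\delta_t\ge0.$$

**Finding carries.** For each block $i$ and each digit $t$, write $\lfloor4m\,v_{i,t}/\rho\rfloor$ in binary. This takes $O(m\lambda\log(4m))$ tokens. It gives known estimates $\tilde\delta_t$ with $|\tilde\delta_t-\delta_t|\le\rho/4$.

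Set $c_0=0$, and let $c_{t+1}$ be an integer nearest to $(\tilde\delta_t+c_t)/\rho$. These carries are known. The integers
$$\delta'_t=\delta_t+c_t-\rho\,c_{t+1}$$
satisfy $|\delta'_t|\le3\rho/4$, and hence $|\delta'_t|\le\rho-1$. Moreover,
$$\Delta=\rho^\lambda c_\lambda+\sum_{t<\lambda}\rho^t\delta'_t.$$
So $\Delta$ has the sign of the last nonzero entry of $(\delta'_0,\dots,\delta'_{\lambda-1},c_\lambda)$, and is zero if there is no such entry.

**Finding the leading digit.** The vector $\kappa=\delta'-\sum_{i=1}^mv_i$ is known, and its entries have magnitude at most $(m+1)\rho$. Put $w_1=v_1+\kappa$ and $w_i=v_i$ for $i>1$, so that $\delta'=\sum_iw_i$. For any known index $s$,
$$\sum_{s\le t<\lambda}(\delta'_t)^2=\sum_{i,j=1}^m\ \sum_{s\le t<\lambda}w_{i,t}\,w_{j,t}.$$
Each inner sum on the right depends on at most two blocks and on known quantities. Its magnitude is at most $\lambda(m+2)^2\rho^2$.

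Writing all $m^2$ inner sums in fixed-width binary takes $O(m^2\log(\lambda m\rho))$ tokens. It reveals whether $\delta'_t=0$ for all $t\ge s$. Binary search with $\lceil\log(\lambda+1)\rceil$ such tests finds the last nonzero entry of $\delta'$, if there is one.

Then write the corresponding digit of every block, using $m\log\rho$ tokens. If $\delta'=0$, write zeros instead. The sign of $\Delta$ is now known, and the next token is the answer.

**Length.** Both $\log(4m)$ and $\log(\lambda+1)$ are $O(\log\log n)$. Since $\sqrt{(\log n)/m}=\Omega(\log\log n)$, we also have $\log(\lambda m\rho)=O\big(\sqrt{(\log n)/m}\big)$. The total length is therefore
$$O\Big(\big(m\lambda+m^2\sqrt{(\log n)/m}\,\big)\log\log n\Big)=O\big(m^{3/2}\sqrt{\log n}\,\log\log n\big).\qquad∎$$
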